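# Regression Capacity of Neural Manifolds, One Random Direction at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of random features needed to decode a continuous variable from neural activity is set by one geometric quantity: the mean squared distance from a Gaussian vector to the cone of admissible readouts. Existing proofs of this fact, however, go through conic integral geometry or Gordon's min–max comparison inequality. We avoid both by adding random directions to the cone one at a time and bounding the effect of each with a one-dimensional integral. The resulting proof is self-contained and recovers the regression capacity theorem of Slatton, Chou and Chung in full, including its constants.

## I. Introduction

A downstream neuron that estimates position or orientation has access to only part of the population encoding it. One measure of the quality of a code is therefore how far it can be compressed at random before accurate linear readout fails. This idea descends from Gardner's perceptron capacity [1] through the capacity theory of neural manifolds [2, 3].

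Recently, Slatton, Chou and Chung [4] carried it from classification to regression. Their main theorem (Theorem 1 of their supplement) says that readout becomes possible abruptly as the projection dimension grows, and it locates the threshold. They deduce this from the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp [5]. That formula rests on the exact kinematic and Steiner formulas for cones and on the concentration of conic intrinsic volumes [5, 6].

The shortest earlier route that we know starts from Gordon's comparison inequality [7]. Together with Gaussian concentration, it gives one side of the transition (see [8, Sec. 6.1] for a short derivation). Convex duality gives the other side [5, Remark 2.9], [9]. Han and Ren [10] treat both sides by comparison methods, for general pairs of cones. However, this route also leaves the main work to a general theorem, which compares min–max values of doubly indexed Gaussian processes.

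In this letter, we replace that theorem with a calculation along a single line. Section II explains the argument, and the Supplementary Materials (SM) give the complete proof.

## II. Theoretical framework

### A. Instance-based capacity

Take manifolds $\mathcal M^1,\dots,\mathcal M^P\subseteq\mathbb R^N$ with real labels $y^1,\dots,y^P$. Let $\mathcal A$ be the convex set of linear readouts that reproduce the labels to within $\varepsilon$, and let $\mathcal A^+$ be the cone it generates. Write $p(n)$ for the probability that such a readout still exists after a random projection to $n$ dimensions. The theorem of [4] states that $p(n)$ rises from near $0$ to near $1$ within $O(\sqrt N)$ of

$$
N_{\mathsf{ib}}=\mathbb E\,d_{\mathcal A^+}(\mathbf t)^2,\qquad \mathbf t\sim\mathcal N(0,I_N), \tag{1}
$$

where $d_K$ denotes the distance to $K$. A readout survives the projection exactly when a random $n$-dimensional subspace meets $\mathcal A$.

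### B. Adding one direction at a time

For a convex cone $K$ and $\theta>0$, consider

$$
\Psi_\theta(K)=\mathbb E\,e^{-\theta d_K(\mathbf t)^2}. \tag{2}
$$

This bounds the probability that $K$ contains $\mathbf t$. Our key estimate is that adding a Gaussian line increases it only slightly:

$$
\mathbb E_{\mathbf u}\,\Psi_\theta(K+\mathbb R\mathbf u)\le(1+\theta)\,\Psi_\theta(K). \tag{3}
$$

It follows from the fundamental theorem of calculus along the line $\mathbf t+s\mathbf u$.

If the span of $n$ Gaussian vectors meets $K$ outside the origin, then almost surely the last vector or its negative lies in the sum of $K$ and the span of the others. By Eq. (3), this has probability at most $2(1+\theta)^{n-1}\Psi_\theta(K)$. For $K=\mathcal A^+$, Gaussian concentration bounds this in turn by

$$
2\exp\!\big(-\theta(N_{\mathsf{ib}}-n)+2\theta^2N_{\mathsf{ib}}\big). \tag{4}
$$

Optimizing $\theta$ gives one side of the transition. The same bound for the polar cone gives the other.

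## III. Examples

*Subspaces.* If $K$ is a subspace of codimension $k\ge1$, then $\Psi_\theta(K)=(1+2\theta)^{-k/2}$. A random line lowers $k$ by one, so it multiplies $\Psi_\theta$ by $\sqrt{1+2\theta}=1+\theta-O(\theta^2)$. Thus Eq. (3) is sharp to first order in $\theta$, which is the order that determines the threshold.

*Point-like manifolds.* Take $P<N$ linearly independent points, a nonzero label vector and $\varepsilon=0$. Then $\mathcal A$ is an affine subspace of codimension $P$, and $p(n)$ jumps from $0$ to $1$ at $n=P$. The closure of $\mathcal A^+$ is half of a subspace of codimension $P-1$, so $N_{\mathsf{ib}}=P-\tfrac12$. Here $\mathcal A^+$ is not closed. The minimum defining $N_{\mathsf{ib}}$ in [4] should therefore be read as an infimum.

## IV. Discussion

Our proof shares three elementary tools with the route through Gordon's inequality: Gaussian concentration, Moreau's decomposition and separation. That route also needs the comparison inequality itself, usually proved by interpolating between Gaussian arrays and passing from finite to continuous index sets. It then needs an auxiliary process and a conversion from Gaussian widths to $N_{\mathsf{ib}}$. Here those steps are replaced by Eq. (3), whose proof reduces to the area of a triangle.

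Several ingredients come from earlier work. The reduction to a random subspace is from [4], and the use of polarity is from [5, 9]. The quantity $\Psi_\theta$ is, up to reparametrization, the conic Wills functional of [6]. Rotating a pair of Gaussian vectors is the device of Maurey and Pisier [11], and bounding a supremum by upward variation is the idea behind Rice's method [12]. Our proof of Gaussian concentration follows Bobkov, Götze and Houdré [13].

Inequality (3) can also be deduced from the Steiner and projection formulas of conic integral geometry [6, 14]. What we believe is new is its direct proof and its use as a substitute for that theory. We treat a cone and a subspace, which is the only case of the kinematic formula that the capacity theorem requires.

---

# Supplementary Materials

The SM has two parts. Section SI states the capacity theorem and reduces it to a bound for one cone. Section SII proves that bound.

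| Symbol | Meaning |
|---|---|
| $\mathbf t,\mathbf u,\mathbf u_1,\mathbf u_2,\dots$ | Independent $\mathcal N(0,I_N)$ vectors |
| $K$ | A convex cone in $\mathbb R^N$ containing $0$, not necessarily closed |
| $K^\circ$ | The polar cone $\{\mathbf v:\mathbf v\cdot\mathbf w\le0\text{ for all }\mathbf w\in K\}$ |
| $d_K(\mathbf x)$ | $\inf_{\mathbf w\in K}\lVert\mathbf x-\mathbf w\rVert$, a 1-Lipschitz function of $\mathbf x$ |
| $\Delta(K)$ | $\mathbb E\,d_K(\mathbf t)^2$ |
| $\Psi_\theta(K)$ | $\mathbb E\,e^{-\theta d_K(\mathbf t)^2}$ |
| $[a]_+$ | $\max(a,0)$ |

*Table S1. Notation.*

## SI. Instance-Based Regression Capacity

### A. Definitions and two facts from convexity

Fix convex sets $\mathcal M^1,\dots,\mathcal M^P\subseteq\mathbb R^N$, labels $y^\mu\in\mathbb R$ and a tolerance $\varepsilon\ge0$. The following definitions are those of [4], with $n$ in place of $N_{\rm proj}$.

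**Definition 1** (Simulation capacity). For $M\in\mathbb R^{n\times N}$, let

$$
\mathcal A(M)=\{\mathbf w\in\mathbb R^n:\ |\mathbf w\cdot M\mathbf x-y^\mu|\le\varepsilon\ \text{ for all }\mu\text{ and all }\mathbf x\in\mathcal M^\mu\},
$$

and put $\mathcal A=\mathcal A(I_N)$. Assume that $\mathcal A\neq\varnothing$ and $0\notin\mathcal A$. For an integer $0\le n\le N$, let $\Pi^{(n)}$ consist of the first $n$ rows of a Haar-distributed orthogonal matrix. Set

$$
p(n)=\mathbb P\big(\mathcal A(\Pi^{(n)})\ne\varnothing\big),\qquad N_{\mathsf{crit}}=\min\{n:p(n)\ge\tfrac12\},\qquad \alpha_{\rm simulation}=P/N_{\mathsf{crit}}.
$$

Since $p(0)=0$ and $p(N)=1$, we have $1\le N_{\mathsf{crit}}\le N$.

**Definition 2** (Capacity formula). With $\mathcal A^+=\{\tau\mathbf w:\mathbf w\in\mathcal A,\ \tau\ge0\}$, set

$$
N_{\mathsf{ib}}=\Delta(\mathcal A^+),\qquad\alpha_{\mathsf{ib}}=P/N_{\mathsf{ib}}.
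$$

We use two textbook facts.

* **Nearest points** [15]. Let $\mathbf r(\mathbf x)$ be $\mathbf x$ minus its nearest point in the closure of $K$. The map $\mathbf r$ is continuous, $\mathbf r(c\mathbf x)=c\,\mathbf r(\mathbf x)$ for $c>0$, and
$$
\nabla d_K^2=2\mathbf r,\qquad \mathbf r(\mathbf x)\cdot\mathbf x=\|\mathbf r(\mathbf x)\|^2=d_K(\mathbf x)^2. \tag{S1}
$$
Moreover $d_K(\mathbf x)^2+d_{K^\circ}(\mathbf x)^2=\|\mathbf x\|^2$, so that
$$
\Delta(K)+\Delta(K^\circ)=N. \tag{S2}
$$

* **Separation** [16, Theorem 11.3]. If a nonempty convex set $S\subseteq\mathbb R^N$ does not contain $0$, then some $\mathbf v\ne0$ satisfies $\mathbf v\cdot\mathbf x\le0$ for all $\mathbf x\in S$.

### B. The capacity theorem

**Theorem 1** ([4, Theorem 1]). *In the setting of Definitions 1 and 2, let $0<\eta<1$ and $\beta(\eta)=\sqrt{8\log(4/\eta)/N}$. For every integer $0\le n\le N$:*

*(i) if $n/N\le N_{\mathsf{ib}}/N-\beta(\eta)$, then $p(n)\le\eta$;*

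*(ii) if $n/N\ge N_{\mathsf{ib}}/N+\beta(\eta)$, then $p(n)\ge1-\eta$.*

*Furthermore,*

$$
|\alpha_{\mathsf{ib}}^{-1}-\alpha_{\rm simulation}^{-1}|=\frac1P\,|N_{\mathsf{ib}}-N_{\mathsf{crit}}|\le\frac NP\,\beta\!\left(\tfrac13\right). \tag{S3}
$$

For $\eta\ge1$ the conclusions of (i) and (ii) are automatic. The right side of (S3) tends to zero when $N\to\infty$ with $N/P$ bounded.

### C. Details for the capacity theorem

Both sides of the transition come from the following bound, which is proved in Section SII.

**Proposition 1.** *Let $K$ be a closed convex cone and write $\Delta=\Delta(K)$. If $L$ is a uniformly random subspace of dimension $n<\Delta$, then*

$$
\mathbb P\big(K\cap L\ne\{0\}\big)\le2\exp\!\left(-\frac{(\Delta-n)^2}{8\Delta}\right).
$$

*Proof of Theorem 1.* The row space $L$ of $\Pi^{(n)}$ is a uniformly random $n$-dimensional subspace. Since $\mathbf w\cdot\Pi^{(n)}\mathbf x=((\Pi^{(n)})^{\top}\mathbf w)\cdot\mathbf x$, we have $p(n)=\mathbb P(\mathcal A\cap L\ne\varnothing)$.

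Let $C$ be the closure of $\mathcal A^+$. It is a convex cone because $\mathcal A$ is convex. We have $\Delta(C)=N_{\mathsf{ib}}$ and, by (S2), $\Delta(C^\circ)=N-N_{\mathsf{ib}}$. Both numbers are at most $N$. Put

$$
B(n)=2\exp\!\left(-\frac{(n-N_{\mathsf{ib}})^2}{8N}\right).
$$

**Step 1: Below the threshold.** Let $n<N_{\mathsf{ib}}$. Every point of $\mathcal A\cap L$ is a nonzero point of $C\cap L$, so Proposition 1 gives $p(n)\le B(n)$.

**Step 2: Above the threshold.** Let $n>N_{\mathsf{ib}}$. If $\mathcal A\cap L=\varnothing$, the nonempty convex set $\mathcal A+L$ does not contain $0$. Hence some $\mathbf v\neq0$ has nonpositive inner product with all its points. Since $L$ is a subspace, this forces $\mathbf v\in L^\perp$, and then $\mathbf v\in C^\circ$. The subspace $L^\perp$ is uniformly random of dimension $N-n<\Delta(C^\circ)$. Proposition 1, applied to $C^\circ$ and $L^\perp$, gives $1-p(n)\le B(n)$.

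**Step 3: Constants.** If $|n-N_{\mathsf{ib}}|\ge N\beta(\eta)$, then $B(n)\le\eta/2$. This proves (i) and (ii).

Next let $\lambda=\sqrt{8N\log4}$, so that $B(n)<\frac12$ whenever $|n-N_{\mathsf{ib}}|>\lambda$. Since $p(N_{\mathsf{crit}}-1)<\frac12\le p(N_{\mathsf{crit}})$, Steps 1 and 2 give

$$
N_{\mathsf{ib}}-\lambda\le N_{\mathsf{crit}}\le N_{\mathsf{ib}}+\lambda+1.
$$

Finally, $\lambda+1<4.4\sqrt N<\sqrt{8N\log12}=N\beta(\tfrac13)$, which proves (S3). ∎

## SII. A Convex Cone and a Random Subspace

### A. Adding one random direction

**Lemma 1.** *For every convex cone $K$ and every $\theta>0$,*

$$
\mathbb E_{\mathbf u}\,\Psi_\theta(K+\mathbb R\mathbf u)\le(1+\theta)\,\Psi_\theta(K).
$$

*Proof.* The function $F(s)=e^{-\theta d_K(\mathbf t+s\mathbf u)^2}$ is continuously differentiable by (S1). Since $d_{K+\mathbb R\mathbf u}(\mathbf t)=\inf_s d_K(\mathbf t+s\mathbf u)$, the quantity to be bounded is $\mathbb E\sup_sF(s)$. By the fundamental theorem of calculus,

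$$
\sup_{s\in\mathbb R}F(s)\le F(0)+\int_0^\infty[F'(s)]_+\,ds+\int_0^\infty[-F'(-s)]_+\,ds .
$$

The first term has mean $\Psi_\theta(K)$, and replacing $\mathbf u$ by $-\mathbf u$ exchanges the two integrals. So it suffices to show that the first integral has mean at most $\frac\theta2\Psi_\theta(K)$.

Fix $s\ge0$ and put $c=\sqrt{1+s^2}$. The vectors

$$
\mathbf g=(\mathbf t+s\mathbf u)/c,\qquad\mathbf z=(\mathbf u-s\mathbf t)/c
$$

are independent standard Gaussians, and $c\,\mathbf u=s\mathbf g+\mathbf z$. By (S1) and the homogeneity of $\mathbf r$,

$$
\frac{d}{ds}\,d_K(\mathbf t+s\mathbf u)^2=2\,\mathbf r(c\,\mathbf g)\cdot\mathbf u=2\,\mathbf r(\mathbf g)\cdot(s\mathbf g+\mathbf z)=2s\,d_K(\mathbf g)^2+2\,\mathbf r(\mathbf g)\cdot\mathbf z .
$$

Given $\mathbf g$, the variable $\mathbf r(\mathbf g)\cdot\mathbf z$ is a centered Gaussian with standard deviation $d_K(\mathbf g)$. Therefore $F'(s)$ has the same law as

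$$
2\theta R\,(Z-sR)\,e^{-\theta(1+s^2)R^2},
$$

where $R$ has the law of $d_K(\mathbf t)$ and $Z\sim\mathcal N(0,1)$ is independent of $R$. The law of $(R,Z)$ does not depend on $s$. Using $1+s^2\ge1$ and Tonelli's theorem,

$$
\mathbb E\int_0^\infty[F'(s)]_+\,ds\le\theta\,\mathbb E\left[e^{-\theta R^2}\int_0^\infty2R\,[Z-sR]_+\,ds\right].
$$

The inner integral equals $[Z]_+^2$ if $R>0$ and vanishes if $R=0$. Since $\mathbb E\,[Z]_+^2=\frac12$, the right side is at most $\frac\theta2\Psi_\theta(K)$. ∎

### B. Proof of Proposition 1

We also use the usual Gaussian concentration inequality. Its standard proof is included in Section SII C.

**Lemma 2** (Gaussian concentration). *Let $f:\mathbb R^N\to[0,\infty)$ be 1-Lipschitz and let $m=\mathbb Ef(\mathbf t)$. Then $\operatorname{Var}f(\mathbf t)\le1$, and $\mathbb E\,e^{-af(\mathbf t)}\le e^{-am+a^2/2}$ for all $a\ge0$.*

*Proof of Proposition 1.* The case $n=0$ is trivial, so let $n\ge1$, and fix $\theta>0$. Put $L_j=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_j)$, with $L_0=\{0\}$. We may take $L=L_n$.

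By rotation invariance, conditionally on $L_n$ the subspace $L_{n-1}$ is a uniformly random hyperplane of $L_n$. It therefore almost surely misses any given nonzero vector of $L_n$. So, almost surely on the event $K\cap L_n\ne\{0\}$, the cone $K$ contains a vector $b\,\mathbf u_n+\mathbf v$ with $b\ne0$ and $\mathbf v\in L_{n-1}$. Dividing by $|b|$ shows that $\mathbf u_n$ or $-\mathbf u_n$ belongs to $K+L_{n-1}$.

Since $\mathbf u_n$ is symmetric and independent of $L_{n-1}$,

$$
\begin{aligned}
\mathbb P\big(K\cap L\ne\{0\}\big)&\le2\,\mathbb P(\mathbf u_n\in K+L_{n-1})\\
&\le2\,\mathbb E\,\Psi_\theta(K+L_{n-1})\le2(1+\theta)^{n-1}\Psi_\theta(K).
\end{aligned} \tag{S4}
$$

The last step applies Lemma 1 to $K+L_j$, conditionally on $L_j$, for each $j<n-1$.

Now let $m=\mathbb E\,d_K(\mathbf t)$. The variance bound in Lemma 2 gives $\Delta-1\le m^2\le\Delta$. Using $d_K^2\ge2m\,d_K-m^2$ and then Lemma 2 with $a=2\theta m$,

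$$
\Psi_\theta(K)\le e^{\theta m^2}\,\mathbb E\,e^{-2\theta m\,d_K(\mathbf t)}\le e^{-\theta m^2+2\theta^2m^2}\le e^{-\theta(\Delta-1)+2\theta^2\Delta}.
$$

Inserting this in (S4) and using $1+\theta\le e^\theta$ gives

$$
\mathbb P\big(K\cap L\ne\{0\}\big)\le2\,e^{-\theta(\Delta-n)+2\theta^2\Delta}.
$$

The choice $\theta=(\Delta-n)/(4\Delta)$ completes the proof. ∎

### C. Proof of Lemma 2

This is the covariance argument of [13]. We may assume that $f$ is smooth, because mollification preserves the hypotheses and approximates $f$ uniformly.

For $0\le\phi\le\pi/2$, the vectors $\mathbf g=\mathbf t\cos\phi+\mathbf u\sin\phi$ and $\mathbf z=d\mathbf g/d\phi$ are independent standard Gaussians, and $\mathbf t=\mathbf g\cos\phi-\mathbf z\sin\phi$. For any smooth Lipschitz function $h$,

$$
\begin{aligned}
\operatorname{Cov}\big(f(\mathbf t),h(\mathbf t)\big)&=\mathbb E\big[h(\mathbf t)\,(f(\mathbf t)-f(\mathbf u))\big]\\
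&=-\int_0^{\pi/2}\mathbb E\big[h(\mathbf t)\,\nabla f(\mathbf g)\cdot\mathbf z\big]\,d\phi
=\int_0^{\pi/2}\sin\phi\;\mathbb E\big[\nabla h(\mathbf t)\cdot\nabla f(\mathbf g)\big]\,d\phi ,
\end{aligned}
$$

where the last step is Gaussian integration by parts in $\mathbf z$ with $\mathbf g$ fixed. Hence

$$
\big|\operatorname{Cov}\big(f(\mathbf t),h(\mathbf t)\big)\big|\le\mathbb E\|\nabla h(\mathbf t)\|.
$$

Taking $h=f$ gives the variance bound. Taking $h=e^{-af}$ and writing $H(a)=\mathbb E\,e^{-af(\mathbf t)}$ gives $H'(a)+mH(a)\le aH(a)$. Dividing by $H(a)$ and integrating from $H(0)=1$ yields $\log H(a)\le-am+a^2/2$. ∎
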